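# Characterizing Agnostic Learning of Stochastic Policies through Single-Episode Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search in reinforcement learning is usually run over a class $\Pi$ of *stochastic* policies, with no assumption on the environment. We ask how many samples are needed to compete with the best policy in $\Pi$. The characterizations we know of concern deterministic classes. We show that, when policies act on features of an arbitrary state space, the answer is the *identification number* $K_\epsilon$. This is the length of the longest list of policies whose members can be recognized from one episode with probability $\epsilon$. For every finite class, $\tilde O(K_{\epsilon/64}\log|\Pi|/\epsilon)$ online episodes suffice, and $\frac34K_{4\epsilon}-1/\epsilon$ samples are necessary even with a generative model. For arbitrary classes, polynomial learnability is equivalent to polynomial bounds on $K_\epsilon$ and on the fat-shattering dimension. As an application, softmax policies of norm $B\le\sqrt H$ in dimension $d$ have sample complexity $\exp(\Theta(d\log(1+B\sqrt H/d)))$ at horizon $H$, up to polynomial factors. The results also hold on any fixed state space without isolated states.

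## 1 Introduction

In agnostic reinforcement learning, a learner receives a policy class $\Pi$ and interacts with an unknown Markov decision process (MDP). It must return a policy that is nearly as good as the best member of $\Pi$. Nothing is assumed about the dynamics or the value functions. With $A$ actions and horizon $H$, uniformly random actions and importance sampling solve the problem in $O(A^H\log|\Pi|/\epsilon^2)$ episodes [10, 7].

Some classes need this many samples and others need far fewer. Jia et al. [7] explained the difference for *deterministic* classes with a generative model. Their *spanning capacity* counts the state-action pairs that the class can reach in a deterministic MDP.

Policy gradient methods, however, use stochastic policies. A standard example is the softmax class $\pi_\theta(a|x)\propto\exp\langle\theta,x_a\rangle$ with bounded parameters and features [1]. A single such policy reaches all $A^H$ leaves of a tree, so counting reachable states says nothing. On the other hand, an episode played with one policy carries information about many others, and the class might be much easier than $A^H$ suggests.

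This leads to the following question. *Which property of a class of stochastic policies determines the number of samples needed to learn it in every environment?*

### 1.1 Main Contributions

**(A Characterization)** Suppose that a policy is drawn from a list of $K$ members of $\Pi$. An examiner shows it $H$ adaptively chosen features, watches its actions, and guesses its index. Let $K_\epsilon$ be the largest $K$ for which some list and examiner succeed with probability $\epsilon$. Theorems 1 and 2 show that $K_\epsilon$ is the sample complexity of every finite class, up to a factor $\tilde O(\log|\Pi|/\epsilon)$, an additive $1/\epsilon$, and constant changes in $\epsilon$. No factor of $H$ or $A$ is lost. The same quantity governs online access and access to a generative model.

**(Residual Importance Sampling)** Our algorithm gives each episode a clipped weight, which accounts only for the part of a policy that earlier episodes have not covered. It evaluates all policies simultaneously and stops without knowing $K_\epsilon$.

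**(Infinite Classes)** Theorem 3 removes the cardinality from the statement. It gives a necessary and sufficient condition for polynomial learnability of arbitrary classes.

**(Explicit Exponents)** For stationary classes and a fixed number of actions, Theorem 4 determines $\log K_\epsilon$ up to logarithmic factors through a sequential shattering dimension. Theorem 5 determines it up to constants for softmax policies. With unit norm and $d=H$, their sample complexity is $\exp(\Theta(\sqrt H))$.

**Remark 1.** In our main model, policies read features of the state, and the state space is part of the unknown MDP. In [7] the state space is fixed in advance. Our results hold in that model too when no state is isolated, as with equicontinuous policies on a continuum. A version holds with polynomially many isolated states (Appendix A). We do not settle the case of a fixed state space with superpolynomially many isolated states.

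### 1.2 Related Work

The problem goes back to the trajectory trees of Kearns, Mansour and Ng [10]. Jia et al. [7] introduced spanning capacity, and showed that it does not guarantee polynomial online learning. The recent paper [21] gives a minimax characterization and sharp thresholds for that online problem. Other forms of access are studied in [11].

For stochastic policies, earlier work gives upper bounds through likelihood ratios. Peshkin and Mukherjee [16] control these ratios by the minimax regret under logarithmic loss, which is the logarithm of a Shtarkov sum (see [12]). Papini et al. [15] use truncated multiple importance sampling under bounded Rényi divergences. The closest upper bound is that of Eldowa et al. [4], who bound regret by a $\chi^2$ capacity of the policy set and give lower bounds for particular families. Both the Shtarkov sum and the $\chi^2$ capacity can be far larger than the sample complexity (Appendix B).

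Several of our tools have precedents.

- Changing the clipping level from phase to phase is a technique of Sen et al. [19], who work with known distributions.
- Growing a policy cover one policy at a time is common in exploration; see, for example, [2].
- Filling a target density by successive residuals appears in the rejection sampler of Harsha et al. [6].
- Lemma 4 ends with Shannon's random coding argument [20].
- Theorem 4 uses the expert construction of [3, 18], in the square-root scale of [8].
- The upper bound in Theorem 5 uses the Gaussian mixture argument of Kakade and Ng [9].

## 2 Problem Setting

Fix a horizon $H$, an action set $\mathcal A$ of size $A\ge2$, and feature spaces $\mathcal X_1,\dots,\mathcal X_H$. A policy $\pi$ assigns a distribution $\pi_h(\cdot|x)$ on $\mathcal A$ to each $x\in\mathcal X_h$. The learner knows a class $\Pi$ of policies. For infinite classes we make the usual measurability assumptions.

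An MDP has an arbitrary layered state space, an initial distribution, transitions and random rewards. Each state in layer $h$ carries a feature in $\mathcal X_h$, and different states may share a feature. Rewards are nonnegative and sum to at most $1$ along any path. We write $R$ for the total reward of an episode and $V(\pi)$ for its mean under $\pi$.

**Online Access:** Each sample is one episode, played with any policy. The learner observes states, features and rewards.

**Generative Access:** Each sample is either an episode or a simulator call. A call takes any state and action, and returns a reward and a next state.

**Objective:** The learner outputs a policy $\hat\pi$, which need not lie in $\Pi$. In every MDP it must achieve
$$V(\hat\pi)\ge\sup_{\pi\in\Pi}V(\pi)-\epsilon$$
with probability at least $3/4$. The smallest numbers of samples that suffice under the two forms of access are $n_{\rm on}(\Pi,\epsilon)$ and $n_{\rm gen}(\Pi,\epsilon)$. Clearly $n_{\rm gen}\le n_{\rm on}$.

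Throughout, $0<\epsilon\le1/8$, and $c,C$ denote positive absolute constants.

## 3 Our Main Results

Section 3.1 defines the complexity measure and the weights. Section 3.2 gives the algorithm, and Section 3.3 states the guarantees. The proofs are in Appendix C.

### 3.1 Definitions

**Identifying a Policy from One Episode:** A *tree* $\mathbf x$ is a sequence of maps $x_h:\mathcal A^{h-1}\to\mathcal X_h$. A policy $\pi$ reaches the leaf $a\in\mathcal A^H$ with probability
$$\ell^{\mathbf x}_\pi(a)=\prod_{h=1}^H\pi_h\big(a_h\mid x_h(a_1,\dots,a_{h-1})\big).$$

**Definition 1.** For $\alpha\in(0,1]$, the *identification number* $K_\alpha$ is the largest $K$ for which there are a tree $\mathbf x$ and policies $\pi_1,\dots,\pi_K\in\Pi$, not necessarily distinct, with
$$\frac1K\sum_{a\in\mathcal A^H}\max_{i\le K}\ell^{\mathbf x}_{\pi_i}(a)\ge\alpha. \tag{1}$$

The left side of (1) is the best probability of guessing a uniformly random index $i$ from the leaf that $\pi_i$ reaches. The number $K_\alpha$ is nonincreasing in $\alpha$, and $\lfloor1/\alpha\rfloor\le K_\alpha\le A^H/\alpha$. Repeating each entry of a list $r$ times gives
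$$K_{\alpha/r}\ge rK_\alpha\qquad(r=1,2,\dots). \tag{2}$$

**Residual Weights:** For an episode $\omega$ with features $x_h$ and actions $a_h$, let $\ell_\pi(\omega)=\prod_h\pi_h(a_h|x_h)$. The learner can compute this for every $\pi$. Suppose that episode $\omega_t$ is played with policy $\pi_t$ and clipping level $\gamma_t$, and has total reward $R_t$. Define
$$q_t=\sum_{s\le t}\gamma_s\ell_{\pi_s},\qquad w_t(\pi)=\min\left\{\gamma_t,\ \frac{\big(\ell_\pi(\omega_t)-q_{t-1}(\omega_t)\big)_+}{\ell_{\pi_t}(\omega_t)}\right\}. \tag{3}$$
The function $q_t$ records what has been covered so far. We estimate the value of $\pi$ and its uncovered mass by
$$\hat V_t(\pi)=\sum_{s\le t}w_s(\pi)R_s,\qquad \hat U_t(\pi)=1-\sum_{s\le t}w_s(\pi). \tag{4}$$
A weight is never revised once it has been assigned. The sampling errors in (4) are therefore martingales, although the policies are chosen adaptively.

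### 3.2 Algorithm

The algorithm repeatedly plays a policy that is still poorly covered. Each phase halves the allowed uncovered mass and doubles the clipping level. Set
$$m=\lceil\log_2(4/\epsilon)\rceil,\qquad \zeta=2^{-m-1},\qquad L=\ln(4|\Pi|/\delta).$$

> **Algorithm 1: Residual Importance Sampling**
>
> 1. Set $t=0$, $q_0=0$, $\hat V_0\equiv0$ and $\hat U_0\equiv1$.
> 2. For $k=1,\dots,m$, repeat the following while some $\pi\in\Pi$ has $\hat U_t(\pi)>2^{-k}$:
>    - Increase $t$ by one, and let $\pi_t$ be such a policy.
>    - Set $\gamma_t=2^k\zeta^2/(8mL)$.
>    - Play one episode with $\pi_t$, and update (3) and (4).
> 3. Return a maximizer of $\hat V_t$ over $\Pi$.

### 3.3 Theoretical Guarantees

**Theorem 1.** *Let $\Pi$ be finite and $\delta\in(0,1)$. In every MDP, with probability at least $1-\delta$, Algorithm 1 stops after at most*
$$2048\,m^2\,\frac{K_{\epsilon/64}}{\epsilon}\,\ln\frac{4|\Pi|}{\delta}$$
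*episodes, and $|\hat V(\pi)-V(\pi)|\le\epsilon/2$ for all $\pi\in\Pi$. In particular, its output is $\epsilon$-optimal.*

**Theorem 2.** *For every class $\Pi$,*
$$n_{\rm gen}(\Pi,\epsilon)\ge\tfrac34K_{4\epsilon}-1/\epsilon .$$
*This holds even if the transitions are deterministic and known.*

**Comparison with the result in [7]:** For a deterministic class, let $\mathfrak C$ be the largest number of leaves that $\Pi$ reaches in one tree. This is the spanning capacity when features may be shared, and $K_\alpha=\lfloor\mathfrak C/\alpha\rfloor$. Theorem 1 then gives the familiar rate $\tilde O(\mathfrak C\log|\Pi|/\epsilon^2)$. For a stochastic class, counting leaves is replaced by the testing problem (1).

Infinite classes need a second parameter, even when $H=1$. Points $x_1,\dots,x_d\in\mathcal X_h$ are *$\gamma$-shattered* if there are an action $a$ and numbers $r_1,\dots,r_d$ with the following property. For each $\sigma\in\{\pm1\}^d$, some $\pi\in\Pi$ has $\sigma_j(\pi_h(a|x_j)-r_j)\ge\gamma$ for all $j$. Let $\mathrm{fat}_\gamma$ be the supremum of such $d$ over all layers.

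**Theorem 3.** *For every class $\Pi$, with $K=K_{\epsilon/32}$ and $\tau=c\epsilon^3/(K^3H^2A^2)$,*
$$2\epsilon\,\mathrm{fat}_{4\epsilon}-\frac2\epsilon\ \le\ n_{\rm gen}(\Pi,\epsilon)\ \le\ n_{\rm on}(\Pi,\epsilon)\ \le\ \frac{CK^3HA}{\epsilon^2}\,(1+\mathrm{fat}_\tau)\ln\frac1\tau .$$

Theorems 2 and 3 immediately give the following.

**Corollary 1.** *Let $(\Pi_N)$ be a sequence of classes with $H,A\le\mathrm{poly}(N)$. The following are equivalent.*

1. *$n_{\rm on}(\Pi_N,\epsilon)\le\mathrm{poly}(N,1/\epsilon)$.*
2. *$n_{\rm gen}(\Pi_N,\epsilon)\le\mathrm{poly}(N,1/\epsilon)$.*
3. *Both $K_\epsilon(\Pi_N)$ and $\mathrm{fat}_\epsilon(\Pi_N)$ are at most $\mathrm{poly}(N,1/\epsilon)$.*

## 4 Computing the Identification Number

In this section the classes are stationary, so $\mathcal X_h$ and $\pi_h$ do not depend on $h$.

### 4.1 A Sequential Dimension

Consider a complete binary tree whose internal nodes are labeled by triples $(x,a,r)$. It is *$\gamma$-shattered* if, for every path $\sigma$, some $\pi\in\Pi$ satisfies
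$$\sigma_j\Big(\sqrt{\pi(a_j|x_j)}-r_j\Big)\ge\gamma$$
at each node $(x_j,a_j,r_j)$ on that path. Let $\mathrm{sfat}_\gamma(\Pi)$ be the supremum of the depths of such trees.

Let $D$ be the largest integer $D\ge1$ with $\mathrm{sfat}_{\sqrt{D/H}}(\Pi)\ge D$, and let $D=0$ if there is none. Shattering requires $\gamma\le1/2$, so $D\le H/4$.

**Theorem 4.** *For every stationary class and every $\alpha\in(0,1]$,*
$$\ln K_\alpha\le D\ln(3H^2A)+144A(D+1)+2\ln(1/\alpha).$$
*If $D\ge1$, then also*
$$\log_2K_{1/2}\ge\frac{D}{2\ln(2D)}-1.$$

For fixed $A$, the exponent of the identification number is thus an online learning dimension, read at the finest scale that one episode can resolve.

### 4.2 Softmax Policies

Here a feature is a tuple $x=(x_a)_{a\in\mathcal A}$ of vectors in the unit ball of $\mathbb R^d$. The class $\Pi_{d,B}$ consists of the policies $\pi_\theta(a|x)\propto\exp\langle\theta,x_a\rangle$ with $\|\theta\|_2\le B$.

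**Theorem 5.** *Let $0<B\le\sqrt H$ and $\Phi=d\ln(1+B\sqrt H/d)$. For every $A\ge2$,*
$$ce^{c\Phi}-8\ \le\ n_{\rm gen}(\Pi_{d,B},\epsilon)\ \le\ n_{\rm on}(\Pi_{d,B},\epsilon)\ \le\ \frac{Cd\,e^{3\Phi/2}}{\epsilon^2}\ln^3\frac H\epsilon .$$

For constant $d$, the sample complexity is polynomial in $H$. For $d\ge B\sqrt H$, we have $\Phi=\Theta(B\sqrt H)$. So bounded norm rules out exponential growth in $H$, but it does not give polynomial learnability, even with a simulator.

## 5 Discussion and Future Work

We have shown that a class of stochastic policies is hard to explore exactly when an environment can recognize many of its members in one episode. Such an environment can hide a reward that only one of them collects. When no such environment exists, a short sequence of policies covers the whole class. Three questions remain.

**Large finite state spaces:** On a fixed state space with many isolated states, an MDP may lack the memory to act as the examiner. Theorem 1 still holds there, but it need not be tight.

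**The exact power of $\epsilon$:** Theorems 1 and 2 differ by a factor $1/\epsilon$, and both ends occur (Appendix B). Closing this gap requires a finer parameter.

**Computation:** Algorithm 1 searches $\Pi$ for a poorly covered policy. We do not know for which classes this search can be done efficiently.

## References

[1] A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[2] P. Amortila, D. Foster and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.

[3] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[4] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. *JMLR*, 2024.

[5] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

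[6] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.

[7] Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

[8] Z. Jia, Y. Polyanskiy and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. *COLT*, 2025.

[9] S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.

[10] M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

[11] A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025.

[12] Z. Liu, I. Attias and D. Roy. Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. *NeurIPS*, 2024.

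[13] S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.

[14] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 2003.

[15] M. Papini, A. M. Metelli, L. Lupo and M. Restelli. Optimistic policy optimization via multiple importance sampling. *ICML*, 2019.

[16] L. Peshkin and S. Mukherjee. Bounds on sample size for policy evaluation in Markov environments. *COLT*, 2001.

[17] D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

[18] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[19] R. Sen, K. Shanmugam, A. Dimakis and S. Shakkottai. Identifying best interventions through online importance sampling. *ICML*, 2017.

[20] C. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.

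[21] When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

## A Variations of the Problem Setting

**Partial observability:** Algorithm 1 uses only features, actions and rewards. Theorems 1 and 2 therefore hold, with the same proofs, when the state is hidden and the feature is the observation.

**A fixed state space:** In the model of [7], the state space of layer $h$ is $\mathcal X_h$ itself, so no two states share a feature. Write $n^{\rm fix}_{\rm on}$ and $n^{\rm fix}_{\rm gen}$ for the resulting sample complexities.

Define the distance between $x,x'\in\mathcal X_h$ as $\sup_{\pi\in\Pi}\mathrm{TV}(\pi_h(\cdot|x),\pi_h(\cdot|x'))$. A state is *isolated* if some ball of positive radius around it contains only finitely many states. There are no isolated states for $\Pi_{d,B}$, for equicontinuous policies on a cube, or for policies that ignore a state coordinate with infinitely many values.

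Let $K^\circ_\alpha$ be the largest identification number over all intervals of consecutive layers, using only trees labeled by non-isolated states. The empty interval contributes $\lfloor1/\alpha\rfloor$.

**Theorem 6.** *(i) If no state is isolated, then Theorems 1–3, Theorem 5 and Corollary 1 hold for $n^{\rm fix}_{\rm on}$ and $n^{\rm fix}_{\rm gen}$.*

*(ii) If $\Pi$ is finite and there are $I<\infty$ isolated states, then*
$$\tfrac34K^\circ_{4\epsilon}-\frac1\epsilon\ \le\ n^{\rm fix}_{\rm gen}(\Pi,\epsilon)\ \le\ \tilde O\left(\frac{(IA+1)H^2}{\epsilon}\,K^\circ_{\epsilon/(64(H+1))}\,\ln(2|\Pi|)\right).$$

## B Interpretation of our Theoretical Results

We use one inequality several times. Fix a list satisfying (1), write $\ell_i=\ell^{\mathbf x}_{\pi_i}$, and let each $Q_i$ be a nonnegative function on leaves that is positive wherever $\ell_i$ is. Applying Cauchy–Schwarz with the maximizing index at each leaf gives
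$$(\alpha K)^2\le\Big(\sum_a\max_iQ_i(a)\Big)\sum_{i=1}^K\sum_a\frac{\ell_i(a)^2}{Q_i(a)}. \tag{5}$$

### B.1 Comparison with the Shtarkov Sum

The best uniform bound on likelihood ratios in a tree is $\sum_a\sup_\pi\ell^{\mathbf x}_\pi(a)$. Take two actions, and consider the policies that play action $1$ at step $h$ with probability $(1+\sigma_h/\sqrt H)/2$, where $\sigma\in\{\pm1\}^H$.

The sum is then $(1+1/\sqrt H)^H\ge2^{\sqrt H}$. In contrast, (5) with uniform $Q_i$ gives $K_\alpha\le(1+1/H)^H/\alpha^2\le e/\alpha^2$.

### B.2 Comparison with [4]

Let $\chi$ be the supremum, over trees and priors on $\Pi$, of the $\chi^2$ mutual information between the policy and the leaf. The method of [4] gives a bound of order $\chi\log|\Pi|/\epsilon^2$, plus lower-order terms.

Taking every $Q_i$ in (5) to be the average of the list shows that $K_\alpha\le(1+\chi)/\alpha^2$. So Theorem 1 gives a polynomial bound whenever that method does.

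The converse fails. Let $H=1$. For $i=1,\dots,A-1$, let $\pi_i$ play action $i$ with probability $\eta$ and action $0$ otherwise. Then $\chi\ge\eta(A-2)$, which is unbounded in $A$. But $K_\alpha\le1/(\alpha-\eta)$ for all $\alpha>\eta$.

### B.3 The Factor $1/\epsilon$

For the class of $A$ constant actions with $H=1$, we have $K_\alpha=\lfloor A/\alpha\rfloor$, and the sample complexity is $\Omega(A/\epsilon^2)$ [13]. Here Theorem 1 is tight up to logarithms.

For the class in Section B.2 with $\eta=4\epsilon$, we have $K_{4\epsilon}\ge A-1$. It suffices to estimate every action's reward to accuracy $1/8$, which takes $O(A\log A)$ samples. For large $A$, Theorem 2 is tight up to a logarithm.

## C Proofs

Sections C.1–C.3 analyze Algorithm 1. The remaining sections prove Theorems 2–6 in order.

### C.1 The Residual Estimator

Fix an MDP. For $a\in\mathcal A^H$, let $\nu_a$ be the law of an episode in which the action sequence $a$ is played. Put $\nu=\sum_a\nu_a$.

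**Lemma 1.** *The law of an episode under $\pi$ has density $\ell_\pi$ with respect to $\nu$. Moreover, if $\pi_1,\dots,\pi_K\in\Pi$ satisfy $\int\max_i\ell_{\pi_i}\,d\nu\ge\alpha K$, then $K\le K_\alpha$.*

*Proof.* The law of an episode is a product of environment factors and action probabilities. This gives the first claim.

For the second, draw an initial state. Then draw one successor for each action at each node, independently, to form a trajectory tree [10]. Its features form a random tree $\mathbf x$, and the features along the branch $a$ are distributed as under $\nu_a$. Hence
$$\int\max_i\ell_{\pi_i}\,d\nu=\mathbb E\sum_a\max_i\ell^{\mathbf x}_{\pi_i}(a).$$
So some realization of $\mathbf x$ satisfies (1). ∎

Define the true uncovered mass
$$U_t(\pi)=\int(\ell_\pi-q_t)_+\,d\nu=1-\int\min(\ell_\pi,q_t)\,d\nu.$$
Let $\mathbb E_{t-1}$ denote expectation given everything chosen before episode $t$ is played.

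**Lemma 2.** *For every bounded function $f$ of the episode,*
$$\mathbb E_{t-1}[w_t(\pi)f(\omega_t)]=\int f\cdot\big[\min(\ell_\pi,q_t)-\min(\ell_\pi,q_{t-1})\big]\,d\nu .$$

*Proof.* By Lemma 1, the left side is $\int f\cdot\min\{\gamma_t\ell_{\pi_t},(\ell_\pi-q_{t-1})_+\}\,d\nu$. Now use the identity $\min\{y,(\ell-q)_+\}=\min(\ell,q+y)-\min(\ell,q)$, valid for $y\ge0$. ∎

**Lemma 3.** *With probability at least $1-\delta$, at all times $t$ in the run of Algorithm 1 and for all $\pi\in\Pi$,*
$$|\hat U_t(\pi)-U_t(\pi)|\le\zeta,\qquad\Big|\hat V_t(\pi)-\int R\min(\ell_\pi,q_t)\,d\nu\Big|\le\zeta. \tag{6}$$

*Proof.* We use Freedman's inequality [5]. Suppose a martingale starts at $0$ and has increments bounded by $b$ in absolute value. Then the probability that it ever reaches absolute value $\zeta$ while its total conditional variance is at most $v$ is at most
$$2\exp\left(-\frac{\zeta^2}{2v+2b\zeta/3}\right).$$

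By Lemma 2, the $2|\Pi|$ differences in (6) are martingales. Their increments are bounded by the largest clipping level, which is $b=\zeta/(16mL)$. The conditional variance at time $t$ is at most
$$\gamma_t\,\mathbb E_{t-1}w_t(\pi)=\gamma_t\big(U_{t-1}(\pi)-U_t(\pi)\big).$$

Suppose that (6) fails for the first time at $T$. Every phase that contains an episode $t\le T$ began at a time when (6) held. At the start of such a phase $k$, we therefore have, for all $\pi$,
$$U(\pi)\le2^{-(k-1)}+\zeta\le\tfrac52\,2^{-k}.$$
This is also true for $k=1$, when $U=1$. The total conditional variance through time $T$ is thus at most
$$v=\sum_{k=1}^m\frac{2^k\zeta^2}{8mL}\cdot\frac52\,2^{-k}=\frac{5\zeta^2}{16L}.$$
Since $2v+2b\zeta/3\le\zeta^2/L$, a union bound gives failure probability at most $4|\Pi|e^{-L}=\delta$. ∎

### C.2 Relating Uncovered Policies to Identification

The next lemma turns a long run of poorly covered policies into a long identifiable list.

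**Lemma 4.** *Let $\gamma,u\in(0,1]$, and suppose that $\pi_1,\dots,\pi_n\in\Pi$ satisfy*
$$\int\Big(\ell_{\pi_t}-\gamma\sum_{s<t}\ell_{\pi_s}\Big)_+d\nu\ge u\qquad\text{for all }t\le n.$$
*Then $n\le8K_{u/4}/\gamma$.*

*Proof.* Let $K=\lceil\gamma n/8\rceil$, and draw $i_1,\dots,i_K$ independently and uniformly from $\{1,\dots,n\}$.

Fix an episode $\omega$, and write $p_t=\ell_{\pi_t}(\omega)$. Define
$$G=\Big\{t:p_t>\gamma\sum_{s<t}p_s\Big\},\qquad Z(\omega)=\sum_{t\in G}p_t.$$
The hypothesis implies $\int Z\,d\nu\ge nu$.

Suppose $Z>0$. Let $G'$ be the set of $t\in G$ with $\sum_{s\in G,\,s\le t}p_s>Z/2$. The rest of $G$ is an initial segment of mass at most $Z/2$, so $\sum_{t\in G'}p_t\ge Z/2$. For $t\in G'$,
$$2p_t\ge(1+\gamma)p_t>\gamma\sum_{s\le t}p_s>\gamma Z/2 .$$
These $p_t$ sum to at most $Z$, and hence $|G'|\le4/\gamma$.

Consider the events that $i_j$ is the only draw in $G'$, for $j=1,\dots,K$. They are disjoint, so
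$$\mathbb E\max_jp_{i_j}\ge K\cdot\frac Z{2n}\cdot\Big(1-\frac{(K-1)|G'|}n\Big)\ge\frac{KZ}{4n}.$$
The last step uses $K-1<\gamma n/8$. The bound is trivial when $Z=0$.

Integrating over $\omega$ gives $\mathbb E\int\max_j\ell_{\pi_{i_j}}d\nu\ge Ku/4$. Some list attains at least this value, and Lemma 1 gives $\gamma n/8\le K\le K_{u/4}$. ∎

### C.3 Putting It Together: Proof of Theorem 1

Assume that (6) holds. A policy played in phase $k$ has
$$U_{t-1}(\pi_t)>2^{-k}-\zeta\ge2^{-k-1}.$$
Dropping the terms of $q_{t-1}$ that come from earlier phases can only increase the uncovered mass. So Lemma 4 applies to the policies of phase $k$, with $u=2^{-k-1}$ and $\gamma=2^k\zeta^2/(8mL)$.

By (2), $K_{2^{-k-3}}\le2^{k-m}K_{2^{-m-3}}$. Since $2^{-m}>\epsilon/8$, phase $k$ has at most
$$\frac{64mL\,K_{2^{-k-3}}}{2^k\zeta^2}\le256\,mL\,2^mK_{2^{-m-3}}\le\frac{2048\,mL\,K_{\epsilon/64}}\epsilon$$
episodes. There are $m$ phases, which proves the sample bound.

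At termination, every $\pi$ has $U(\pi)\le2^{-m}+\zeta$. Also
$$0\le V(\pi)-\int R\min(\ell_\pi,q)\,d\nu\le U(\pi).$$
Therefore $|\hat V(\pi)-V(\pi)|\le2^{-m}+2\zeta\le\epsilon/2$. ∎

**Remark 2.** The proof uses the environment only through Lemma 1. It is unchanged if $R$ is replaced by a known payoff $f_\pi(\omega)\in[0,1]$ that depends on the policy being evaluated.

### C.4 Proof of Theorem 2

Let $K=K_{4\epsilon}$, and take a tree and a list that satisfy (1). Partition the leaves into sets $E_1,\dots,E_K$ according to the first maximizing index. Put $v_i=\sum_{a\in E_i}\ell^{\mathbf x}_{\pi_i}(a)$, so that $\sum_iv_i\ge4\epsilon K$.

For each $i$, make $\lfloor v_i/(2\epsilon)\rfloor$ copies of the function $(2\epsilon/v_i)\mathbf 1_{E_i}$. Call the resulting functions $g_1,\dots,g_N$. They have three properties:

- $N\ge\sum_iv_i/(2\epsilon)-K\ge K$.
- $\sum_jg_j(a)\le1$ at every leaf $a$.
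- Each $g_j$ has mean $2\epsilon$ under some policy in $\Pi$.

Let $M_j$ be the MDP whose states are the action prefixes, with features given by $\mathbf x$. Its only reward comes at the last step, and is Bernoulli with mean $g_j(a)$. Let $M_0$ be the same MDP with zero rewards.

Draw $j$ uniformly from $\{1,\dots,N\}$. Couple the runs of an $n$-sample learner on $M_j$ and $M_0$ so that they agree until a reward of $1$ appears. Each sample involves at most one leaf, and the run on $M_0$ is independent of $j$. The runs therefore differ with probability at most $n/N$.

Let $\hat\pi_0$ be the output on $M_0$. Its value in $M_j$, averaged over $j$, is at most $1/N$. By Markov's inequality, this value is at least $\epsilon$ with probability at most $1/(\epsilon N)$.

Success in $M_j$ requires value at least $\epsilon$. Hence $3/4\le(n+1/\epsilon)/N$, which proves the theorem. ∎

### C.5 Proof of Theorem 3

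**Lower bound.** Let $x_1,\dots,x_d\in\mathcal X_h$ be $4\epsilon$-shattered, with action $a$ and thresholds $r_j$. We may assume $d\ge1/\epsilon^2$, since the bound is trivial otherwise.

Let the state in layer $h$ be uniform over these points, regardless of earlier actions. Draw uniform signs $\sigma_j$. At $x_j$, give reward $1$ for playing $a$ if $\sigma_j=1$, and for playing any other action if $\sigma_j=-1$. All other rewards are zero.

A policy that plays $a$ at $x_j$ with probability $p_j$ has value $\frac12+\frac1d\sum_j\sigma_j(p_j-\frac12)$. Thus the best value in $\Pi$ is at least
$$\tfrac12+4\epsilon+\tfrac1d\textstyle\sum_j\sigma_j(r_j-\tfrac12).$$
An $n$-sample learner sees at most $n$ signs. Its value is at most
$$\tfrac12+\tfrac n{2d}+\tfrac1d\textstyle\sum_{j\text{ unseen}}\sigma_j(p_j-\tfrac12).$$

The last term in each display has mean zero and variance at most $1/(4d)$. By Chebyshev's inequality, both are at most $\epsilon$ in absolute value with probability at least $1/2$. On that event the learner fails if $n<2\epsilon d$.

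**Upper bound.** We use two published facts about a class $\mathcal F$ of $[0,1]$-valued functions.

- For every probability measure $\mu$ and $s\in(0,1)$, the $L_2(\mu)$ covering number of $\mathcal F$ at scale $s$ is at most $(2/s)^{C\,\mathrm{fat}_{cs}(\mathcal F)}$ [14].
- Suppose that all $L_1(\mu)$ covering numbers at scale $\eta/8$ are at most $\mathcal N$. Then, on $b$ independent samples, all empirical means are $\eta$-accurate except with probability $8\mathcal Ne^{-b\eta^2/128}$ [17].

Set
$$J=8K+1,\qquad\beta=\frac\epsilon{48HA},\qquad\Lambda=\frac{24J^2}\epsilon,\qquad\eta=\frac\epsilon{24J}.$$

We run a batched version of Algorithm 1, with clipping level $1$, for at most $J$ rounds. While some policy has $\hat U(\pi)>\epsilon/4$, choose it as $\pi_j$, play it for $b$ fresh episodes, and put $q_j=q_{j-1}+\ell_{\pi_j}$. Update (4) with the batch averages of $\tilde w_j(\pi)$ and $\tilde w_j(\pi)R$, where
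$$\tilde w_j(\pi)=w_j(\pi)\cdot\mathbf 1\{q_{j-1}\le\Lambda\ell_{\pi_j}\}\cdot\min_h\varphi\big(\pi_h(a_h|x_h)\big),\qquad\varphi(p)=\min\{1,(p/\beta-1)_+\}.$$

*Bias.* In each round, the indicator vanishes with probability at most $\int q_{j-1}\,d\nu/\Lambda\le J/\Lambda$. Its total effect is at most $J^2/\Lambda=\epsilon/24$.

By Lemma 2, the total effect of the last factor is at most the probability that $\pi$ ever takes an action of probability below $2\beta$. This is at most $2HA\beta=\epsilon/24$.

*Sampling error.* Fix the earlier rounds and an episode. View $\tilde w_j$ as a function of the numbers $p_h=\pi_h(a_h|x_h)\in[0,1]$. It vanishes unless the indicator is $1$ and all $p_h>\beta$.

In that region, $w_j$ varies only where $\ell_\pi/\ell_{\pi_j}\le\Lambda+1$. There its partial derivatives are at most $(\Lambda+1)/\beta$. Since $\varphi$ is $(1/\beta)$-Lipschitz, $\tilde w_j$ is $(\Lambda+2)/\beta$-Lipschitz in the $\ell_1$ norm on $[0,1]^H$.

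Cover each of the $HA$ classes $\{x\mapsto\pi_h(a|x)\}$ at scale $\eta\beta/(8(\Lambda+2)HA)$, which is of order $\epsilon^3/(K^3H^2A^2)$. The product of these covers gives $\eta/8$-covers of $\{\tilde w_j(\pi)\}$ and $\{\tilde w_j(\pi)R\}$. By the two facts above, the batch size
$$b=\big\lceil C\eta^{-2}HA(1+\mathrm{fat}_\tau)\ln(1/\tau)\big\rceil$$
makes all batch averages in all rounds $\eta$-accurate with probability at least $3/4$. The total sampling error is then at most $J\eta=\epsilon/24$.

*Conclusion.* On this event, (6) holds with $\zeta=\epsilon/8$. Every chosen policy has uncovered mass above $\epsilon/8$. By Lemma 4 with $\gamma=1$, the loop ends after at most $8K<J$ rounds.

At that point $-\epsilon/8\le V(\pi)-\hat V(\pi)\le\epsilon/2$ for all $\pi$. Any policy whose estimate is within $\epsilon/4$ of $\sup\hat V$ is therefore $\epsilon$-optimal. At most $Jb$ episodes are used. ∎

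### C.6 Proof of Theorem 4

**Lower bound.** Take a binary tree of depth $D$ that is shattered at scale $\gamma=\sqrt{D/H}$. Let $b=\lceil\ln(2D)/\gamma^2\rceil$ and $D'=\lfloor H/b\rfloor$. Then $D/(2\ln(2D))-1\le D'\le D$.

For each path through the top $D'$ levels, list one policy that realizes it. At the node $(x,a,r)$, the examiner shows $x$ for $b$ steps. It moves to the child $+1$ if the frequency of $a$ is at least $r^2$, and to the child $-1$ otherwise.

The Bernoulli divergence satisfies $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$. By the Chernoff bound, a move from a correct node is wrong with probability at most $e^{-b\gamma^2}\le1/(2D)$. The examiner thus recovers the path with probability at least $1/2$, and $K_{1/2}\ge2^{D'}$.

**Upper bound.** Let $\gamma=\sqrt{(D+1)/H}$, so that $\mathrm{sfat}_\gamma(\Pi)\le D$. Give the empty class dimension $-1$. For $W\subseteq\Pi$ and a grid point $g\in\gamma\mathbb Z\cap[0,1]$, put
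$$W(x,a,g)=\big\{\pi\in W:\sqrt{\pi(a|x)}\in[g,g+\gamma)\big\}.$$

For each $\pi\in\Pi$ we define a predictor. It starts with $W=\Pi$. At each step it sees the feature $x$ and processes the actions in a fixed order. For action $a$, let $g^*$ be the first grid point that maximizes $\mathrm{sfat}_\gamma(W(x,a,\cdot))$. Let $g$ be the grid point whose cell contains $\pi$.

- If $|g-g^*|\le2\gamma$, set $z_a=g^*+3\gamma$.
- Otherwise make a *correction*: set $z_a=g+3\gamma$ and replace $W$ by $W(x,a,g)$.

The predictor gives action $a$ probability $z_a^2/Z$, where $Z=\sum_az_a^2$. Let $Q_\pi$ be the resulting distribution on the leaves of a given tree $\mathbf x$.

At a correction, the cells of $g$ and $g^*$ are at least $2\gamma$ apart. If $W(x,a,g)$ had the same dimension as $W$, then so would $W(x,a,g^*)$. Joining their shattered trees would then give a deeper tree shattered by $W$, which is impossible. Each correction therefore lowers the dimension, and there are at most $D$ corrections on any branch.

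The predictions along a branch are determined by its features and by the positions and values of the corrections. There are $HA$ positions and at most $2H$ values, so there are at most $(3H^2A)^D$ correction lists. Each fixed list defines a probability distribution on leaves. Consequently,
$$\sum_{a\in\mathcal A^H}\max_\pi Q_\pi(a)\le(3H^2A)^D. \tag{7}$$

At a single step, write $p_a=\pi(a|x)$. By construction $\sqrt{p_a}\le z_a\le\sqrt{p_a}+6\gamma$. This gives $(p_a-z_a^2)^2/z_a^2\le144\gamma^2$, and so
$$\sum_a\frac{p_a^2}{z_a^2/Z}=Z\Big(2-Z+\sum_a\frac{(p_a-z_a^2)^2}{z_a^2}\Big)\le Z(2+144A\gamma^2-Z)\le(1+72A\gamma^2)^2 .$$
Summing out the actions from the last step to the first gives
$$\sum_{a\in\mathcal A^H}\frac{\ell^{\mathbf x}_\pi(a)^2}{Q_\pi(a)}\le e^{144A\gamma^2H}=e^{144A(D+1)}. \tag{8}$$
Substituting (7) and (8) into (5) yields $K_\alpha\le(3H^2A)^De^{144A(D+1)}/\alpha^2$. ∎

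### C.7 Proof of Theorem 5

**Upper bound.** Fix a tree, and write $\ell_\theta$ for the leaf distribution of $\pi_\theta$. Let $Q$ be the mixture of $\ell_{\theta'}$ over $\theta'\sim N(0,s^2I)$. Define $v$ by $1/v^2=1/s^2+H/d$.

The Laplacian of $\ln\pi_\theta(a|x)$ in $\theta$ is minus the trace of the feature covariance, so it is at least $-1$. By the heat equation,
$$\mathbb E_{\theta'\sim N(\theta,v^2I)}\ln\ell_{\theta'}\ge\ln\ell_\theta-Hv^2/2 .$$
Jensen's inequality now gives, at every leaf and for $\|\theta\|_2\le B$,
$$\ln\frac{\ell_\theta}Q\le\frac{Hv^2}2+\mathrm{KL}\big(N(\theta,v^2I)\,\|\,N(0,s^2I)\big)\le\frac{B^2}{2s^2}+\frac d2\ln\Big(1+\frac{Hs^2}d\Big).$$

Take $s^2=B^2/\Phi$, and put $y=B\sqrt H/d$. Then $Hs^2/d=y^2/\ln(1+y)\le y(1+y)$, so the right side is at most $\Phi/2+\Phi$. Summing over leaves shows that $K_\alpha\le e^{3\Phi/2}/\alpha$.

We also have $\mathrm{TV}(\pi_\theta(\cdot|x),\pi_{\theta'}(\cdot|x))\le\|\theta-\theta'\|_2$. An $\epsilon/(4H)$-net of the parameter ball therefore approximates all values to within $\epsilon/4$. There is such a net with at most $(1+8BH/\epsilon)^d$ points. Apply Theorem 1 to it with accuracy $\epsilon/2$ and $\delta=1/4$.

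**Lower bound.** Let $C_0$ be a large constant, and let $k=\min\{d,\lfloor B\sqrt H/C_0\rfloor\}$. If $k=0$, then $\Phi\le C_0$ and the claim is trivial. Otherwise set
$$y=B\sqrt H/k\ge C_0,\qquad b=\lfloor H/k\rfloor,\qquad\rho=\min\{1,B/\sqrt k\}.$$
Since $B\le\sqrt H$, we have $H/k\ge y$. Hence $b\rho^2\ge\frac12\min\{H/k,\,y^2\}\ge y/2$.

The cube $[-\rho,\rho]^k$ lies in the parameter ball. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Comparing volumes, the cube contains $N=\lceil(y^{1/4}/3)^k\rceil$ points at pairwise distance at least $\rho\sqrt k\,y^{-1/4}$.

For each $j\le k$, the examiner shows the following feature for $b$ steps: $x_a=e_j$ for $\lfloor A/2\rfloor$ of the actions, and $x_a=-e_j$ for the others. Any remaining steps use zero features.

The log-odds of the first group of actions is $2\theta_j$ plus a constant in $[-\ln2,0]$. The probability of that group therefore has derivative at least $c$ for $|\theta_j|\le1$. A Hellinger affinity is at most $e^{-\mathrm{TV}^2/2}$, and affinities multiply over independent steps. So two distinct listed parameters satisfy
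$$\sum_a\sqrt{\ell_\theta(a)\ell_{\theta'}(a)}\le e^{-cb\|\theta-\theta'\|_2^2}\le e^{-ck\sqrt y/2}\le\frac1{2N},$$
provided that $C_0$ is large enough.

This affinity bounds the probability under $\theta$ that $\ell_{\theta'}\ge\ell_\theta$. Maximum likelihood thus succeeds with probability at least $1/2$, and $K_{1/2}\ge N$.

For large $C_0$ we have $\ln N\ge(k/8)\ln y$. If $k=d$, this is at least $\Phi/16$. Otherwise $k\ge B\sqrt H/(2C_0)\ge\Phi/(2C_0)$. In both cases $\ln N\ge c\Phi$. Theorem 2 at accuracy $1/8$ completes the proof, since $n_{\rm gen}$ is nonincreasing in $\epsilon$. ∎

### C.8 Proof of Theorem 6

**Part (i).** The upper bounds hold because the fixed model allows fewer MDPs. The lower bound in Section C.5 already uses distinct features.

For the lower bound in Section C.4, fix $0<\eta<\epsilon/H$. Replace the finitely many labels of the tree by distinct states, each within distance $\eta$ of the original label. Give all unused states zero reward.

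The value of each policy in $\Pi$ changes by at most $H\eta$. The same argument then gives $n\ge\frac34K_{4\epsilon}-1/(\epsilon-H\eta)$. Now let $\eta\to0$.

**Part (ii), lower bound.** Place the construction of part (i) on the best interval of layers. Precede it by a single path that ignores actions, and follow it by zero rewards.

**Part (ii), upper bound.** A *source* is either the initial distribution or a pair $(x,a)$ with $x$ isolated. There are $IA+1$ sources. A *segment* starts with one draw from a source. It then follows a policy until it enters an isolated state or the episode ends. A segment costs at most $H+1$ samples.

Lemma 1 holds for segments with $K^\circ$ in place of $K$. Indeed, the trajectory tree of a segment is a stopped tree, all of whose decision nodes are non-isolated. Every layer down to its deepest node thus contains a non-isolated state, so the tree can be padded to a complete one. Padding cannot decrease the left side of (1), because
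$$\sum_a\max_i\ \ell_i\,\pi_i(a|x)\ge\max_i\ell_i$$
for any nonnegative numbers $\ell_i$.

Process the sources from the last layer to the first, with fresh samples for each. Run Algorithm 1 with accuracy $\epsilon'=\epsilon/(H+1)$ and $\delta=1/(4(IA+1))$.

As permitted by Remark 2, let $f_\pi$ be the reward of the segment plus the previously estimated value of $\pi$ at its exit state, clipped to $[0,1]$. The exit value is zero if the episode ends. At an isolated state $x$, it is the $\pi(\cdot|x)$-average of the estimates for the sources $(x,a)$.

Clipping does not increase the error, since the corresponding true quantity lies in $[0,1]$. With probability at least $3/4$ all runs succeed, and each of the at most $H+1$ stages adds error at most $\epsilon'/2$. Every value is then estimated to within $\epsilon/2$. Summing the bound of Theorem 1 over the sources gives the claim. ∎
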